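# The Minimax Regret of $m$-ary Sequence Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*—The minimax regret for predicting $m$-ary individual sequences of length $n$ under the Hamming loss is studied. It is shown to be $c_m\sqrt n+o(\sqrt n)$, uniformly in $m$, where $c_m$ is the value of an elimination tournament among $m$ Brownian motions. The constants increase strictly to a limit $c_\infty\in(0.707,0.879)$ and satisfy $c_m^2=c_\infty^2-1/m+o(1/m)$. For large alphabets and nearly tied counts, the minimax predictor is shown to approach the $m$-ary Feder–Merhav–Gutman predictor with weight $c_\infty/\sqrt n$.**

## I. Introduction

A sequence $y^n\in[m]^n$ is revealed one letter at a time. Before seeing $y_t$, a predictor $\mathscr P$ draws a guess from a pmf $p_t(\cdot|y^{t-1})$. Let $k_j(y^n)$ be the count of letter $j$. We study the minimax excess of the expected number of mistakes over that of the best constant guess,

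$$\mathrm{Reg}^*_m(n):=\min_{\mathscr P}\max_{y^n}\Big\{\max_j k_j(y^n)-\sum_{t=1}^n p_t(y_t|y^{t-1})\Big\}.$$

Cover [2] showed that $\mathrm{Reg}^*_2(n)\sim\sqrt{n/2\pi}$. Bhatt [1] extended the binary predictor of Feder, Merhav and Gutman (FMG) [3] to all $m$. The extension is the Euclidean projection of a multiple of the count vector onto the simplex, and its regret is at most $2\sqrt n$. With a known horizon, gradient descent gives $\sqrt{(1-1/m)n}$ [4]; see also [5]. The order of the regret therefore does not depend on the alphabet. We ask how much a larger alphabet does cost, and whether the FMG predictor resembles the optimal one.

A natural guess, stated in [1, Eq. (29)], is that uniform i.i.d. letters $Y^n$ are least favorable, as they are for $m=2$:

$$\mathrm{Reg}^*_m(n)\overset{?}{=}\mathsf E\big[\max_j k_j(Y^n)\big]-\frac nm. \tag{1}$$

This fails for every $m\ge3$ (Remark 1). A better adversary stops using letters that have fallen behind, which makes the remaining counts fluctuate faster. Optimizing these eliminations gives our main result.

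**Theorem 1:** There are constants $1/\sqrt{2\pi}=c_2<c_3<\cdots$, defined in Section II-B, with limit $c_\infty$, such that:

(a) $\mathrm{Reg}^*_m(n)=c_m\sqrt n+\tilde O(n^{3/8})$, uniformly in $m\ge2$.

(b) $(1-1/m)/\sqrt2\le c_m\le\sqrt{4\ln2-2}$. In particular, $0.707<c_\infty<0.879$.

(c) As $m\to\infty$,
$$c_m^2=c_\infty^2-\frac1m+\tilde O(m^{-26/25}).$$

We do not obtain $c_\infty$ in closed form, but the coefficient of $1/m$ in (c) is exact. The same constant turns out to be the optimal learning rate. Let $\Pi$ denote Euclidean projection onto the simplex, and let $p^*_r(k)$ be the minimax prediction when the counts are $k$ and $r$ rounds remain.

**Theorem 2:** For fixed $K>0$, as $m\to\infty$,
$$\limsup_{r\to\infty}\ \sup_{\max k-\min k\,\le\, K\sqrt r/m}\Big\|p_r^*(k)-\Pi\Big(\frac{c_\infty}{\sqrt r}\,k\Big)\Big\|_1=\tilde O(m^{-1/50}).$$

Count differences of order $\sqrt r/m$ are those at which the FMG predictor begins to give letters zero probability. On this scale, Theorem 2 shows that the game itself selects the $\ell_2^2$ regularizer used in [1].

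The closest earlier minimax analyses concern prediction with expert advice. Random play is optimal when the *losses* are unit vectors [6], whereas here the *gains* are unit vectors. For unrestricted losses there are optimal adversaries for a few experts [7] and a diffusion limit [8], which was recently solved for five experts [9]. Our limit problem instead resembles the elimination procedures of ranking and selection [10]. We know of no earlier result identifying the leading constant of $\mathrm{Reg}^*_m(n)$ for any $m\ge3$.

*Organization:* Section II reduces prediction to the tournament and proves Theorem 1(a). Section III bounds the value of the tournament and proves the remaining claims. Section IV lists open questions.

*Notation:* $\Delta^{m-1}$ is the simplex and $e_j$ is a standard basis vector. For a vector $x$, we write $\bar x$ for its mean, $x_A$ for its restriction to $A$, $x^\downarrow$ for its decreasing rearrangement, and $\|x\|$ for its Euclidean norm. The expected maximum of $m$ independent standard normals is $\mu_m$. The symbol $\tilde O$ hides powers of the logarithm of the large parameter. An event is *negligible* if its probability decays faster than every power of that parameter. All variables integrated over negligible events have polynomially bounded second moments, so these events can be discarded by Cauchy–Schwarz.

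## II. $m$-ary Prediction as an Elimination Tournament

### A. The minimax predictor and adversary

For $x\in\mathbb R^m$, let $V_r(x)$ be the minimax value of $\max_j\{x_j+k_j(y^r)\}-\sum_{t\le r}p_t(y_t|y^{t-1})$. Then $\mathrm{Reg}^*_m(n)=V_n(0)$, $V_0(x)=\max_jx_j$, and

$$V_r(x)=\min_{p\in\Delta^{m-1}}\max_j\{v_j-p_j\},\qquad v_j:=V_{r-1}(x+e_j).$$

**Proposition 1:** The unique minimizer is $p_r^*(x)=\Pi(v)$, and

$$V_r(x)=\max_{\emptyset\ne S\subseteq[m]}\frac1{|S|}\Big(\sum_{j\in S}v_j-1\Big). \tag{2}$$

*Proof:* Write $\Pi(v)_j=(v_j-\nu)^+$, where $\sum_j(v_j-\nu)^+=1$. If $p$ attains the value $\nu'$, then $p_j\ge(v_j-\nu')^+$ for all $j$. Hence $\nu'\ge\nu$, with equality exactly when $p=\Pi(v)$. Also $\sum_{j\in S}(v_j-\nu)\le1$, with equality when $S$ is the support of $\Pi(v)$. ∎

Thus an optimal adversary draws $y_t$ uniformly from an adaptively chosen set $S_t$. By (2) and induction, $V_r$ is convex.

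### B. The Brownian tournament

Let $B$ be a standard $m$-dimensional Brownian motion for a filtration $(\mathcal F_u)$, which may contain additional randomness. A *schedule with budget $T$* consists of:

- stopping times $\sigma_1,\dots,\sigma_m$, the elimination times, with $\sum_i\sigma_i\le T$ almost surely;
- an $\mathcal F_\sigma$-measurable *winner* $J$ with $\sigma_J=\sigma:=\max_i\sigma_i$.

All letters share one clock, each uses up budget while it runs, and the winner must run to the end. Define

$$W(x,T):=\sup\mathsf E[x_J+B_J(\sigma)],\qquad c_m:=W(0,1),$$

where the supremum is over all schedules on all such spaces. Since $B_J(\sigma)^2\le\sum_iB_i(\sigma_i)^2$, we have $c_m\le1$. Letters may be eliminated at time zero, so deleting coordinates of $x$ cannot increase $W$. Hence $c_m$ is nondecreasing, and we write $\eta:=c_\infty$ for its limit.

Let $R(p)$ be the supremum of $\mathsf EB_J(\sigma)$ over schedules with budget $1$ and $J\sim p$. This function is symmetric, is unchanged by deleting zero coordinates, and satisfies $0\le R\le c_m$. Random relabeling shows that $R=c_m$ at the uniform pmf. By Brownian scaling,

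$$W(x,T)=\sup_{p\in\Delta^{m-1}}\big\{\langle p,x\rangle+\sqrt T\,R(p)\big\}. \tag{3}$$

So $W$ is convex and nondecreasing in $x$, and nondecreasing and $1$-Lipschitz in $\sqrt T$. Moreover,

$$\bar x+c_m\sqrt T\le W(x,T)\le\max_ix_i+c_m\sqrt T. \tag{4}$$

At a stopping time $u$, let $X_i(u)=x_i+B_i(u\wedge\sigma_i)$, and let $b(u)=\sum_i(u\wedge\sigma_i)$ be the budget spent. Let $A(u)=\{i:\sigma_i>u\}$, or $\{J\}$ if that set is empty. Conditioned on an event of $\mathcal F_u$, the rest of a schedule is again a schedule. Since $W$ is continuous,

$$\mathsf E[x_J+B_J(\sigma)\mid\mathcal F_u]\le W\big(X_{A(u)}(u),\,T-b(u)\big). \tag{5}$$

Conversely, from time $u$ one may continue with any schedule on the surviving letters, relabeled and rescaled to the remaining budget. Letting the winner run longer does not change the expected payoff.

**Lemma 1:** $\eta-c_m=O((\ln m)/m)$.

*Proof:* Take a schedule with budget $1$ for $2m$ letters started at $0$. Let $u$ be the first time that $|A(u)|\le m$, so that $b(u)\ge mu$. Put $\lambda=mc_m$. By (4) and (5), the expected payoff is at most $c_m+\mathsf E[\max_iX_i(u)-\lambda u/2]$.

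Each $e^{\lambda X_i(u)-\lambda^2u/2}$ has mean at most $1$. Jensen's inequality therefore gives $c_{2m}\le c_m+\ln(2m)/(mc_m)$. Sum this over $m,2m,4m,\dots$, using $c_m\ge c_2>0$. ∎

### C. Reduction to the tournament

Define $W^{\mathrm P}$ like $W$, with $B_i(u)$ replaced by $N_i(u)-u$ for independent rate-one Poisson processes $N_i$.

**Lemma 2:** For an integer $\delta\ge1$ and $T'=T+m\delta$,
$$W^{\mathrm P}(x,T)\le W(x,T')+C\sqrt{T'}\,\delta^{-1/4},$$
where $C$ is absolute. The same holds with $W$ and $W^{\mathrm P}$ exchanged.

*Proof:* Round all elimination times up to multiples of $\delta$. The budget becomes at most $T'$, and the expected payoff is unchanged.

By Skorokhod embedding [11], $N_1(\delta)-\delta$ has the law of $B_1(\tau)$, where $\tau$ is a sum of $\delta$ i.i.d. times with mean $1$ and finite variance. This couples the two kinds of increments over a block of length $\delta$ with mean squared difference $\mathsf E|\tau-\delta|=O(\sqrt\delta)$.

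Given one process, generate the other from this coupling, independently for each letter and block. The rounded schedule is then also a schedule for the new process, with the old randomness revealed at the ends of blocks. The differences $M_i$ between the processes are martingales along the grid, so
$$\mathsf EM_J(\sigma)^2\le\sum_i\mathsf EM_i(\sigma_i)^2=O(T'/\sqrt\delta).\qquad∎$$

**Proposition 2:** Let $\|x\|_\infty\le\Lambda:=\sqrt n\ln n$. If $m\le n^{1/4}$, then $V_n(x)\ge W(x,n)-\tilde O(n^{3/8})$. If $m\le2n$, then $V_n(x)\le W(x,n)+\tilde O(n^{3/8})$.

*Proof:* For the lower bound, take a Poisson schedule with budget $n-\Lambda$. Output letter $i$ whenever $N_i$ jumps at a time $u\le\sigma_i$. The event that more than $n$ letters are produced is negligible. Pad the sequence to length $n$ with copies of $J$, which cannot reduce the regret against $J$.

Before the padding, the gain of any predictor accumulates at expected rate at most $\sum_ip_t(i)=1$ per unit of clock time. Its expectation is therefore at most $\mathsf E\sigma$. Hence $V_n(x)\ge W^{\mathrm P}(x,n-\Lambda)-o(1)$. Now apply Lemma 2 with $\delta=\lceil\sqrt n\,\rceil$.

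For the upper bound, realize the optimal adversary by letting $y_t$ be the next letter of $S_t$ whose Poisson process jumps. Jumps outside $S_t$ are ignored. Let $u_n$ be the time of the $n$th accepted jump. Then $\mathsf Eu_n=\mathsf E\sum_t1/|S_t|$, so (2) gives

$$V_n(x)=\mathsf E\big[\max_j(x_j+k_j)-u_n\big]. \tag{6}$$

Put $u_0=n^{3/4}$. Outside a negligible event, $u_n\le2n$, and every $|N_j(u)-u|$ is at most $\Lambda$ on $[0,2n]$ and at most $n^{3/8}\ln n$ on $[0,u_0]$. We work on this good event.

Eliminate $j$ once $\lceil4\Lambda\rceil$ of its jumps have been ignored, or at $u_n$ if that comes first. Let $J$ maximize $x_j+N_j(\sigma)$ among the last letters running. A letter eliminated early has
$$x_j+k_j-u_n\le-2\Lambda\le x_J+N_J(\sigma)-\sigma.$$
Any other letter has $\sigma_j=\sigma=u_n$ and $k_j\le N_j(\sigma)$. So the variable in (6) is at most $x_J+N_J(\sigma)-\sigma$.

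For large $n$, every letter has $k_j\ge\sigma_j-6\Lambda$. Since $\sum_jk_j=n$, at most $2n^{1/4}$ letters survive past $u_0$, and their elimination times sum to at most $T:=n+12n^{1/4}\Lambda$. Stop the schedule if it would violate either bound; this changes nothing on the good event. Conditioning at $u_0$ now gives

$$V_n(x)\le\max_{|A|\le2n^{1/4}}W^{\mathrm P}(x_A,T)+\tilde O(n^{3/8}).$$

Lemma 2 with $\delta=\lceil\sqrt n\,\rceil$ completes the proof. ∎

*Proof of Theorem 1(a):* Apply Proposition 2 with $x=0$. If $m>n^{1/4}$, the adversary may restrict itself to $\lfloor n^{1/4}\rfloor$ letters, which costs $\tilde O(n^{1/4})$ by Lemma 1.

If $m>2n$, give each new letter a uniformly random unused label from $[2n]$, and run the optimal $2n$-ary predictor on the labels. A first occurrence forfeits expected gain at most $1/n$. Thus $\mathrm{Reg}^*_m(n)\le\mathrm{Reg}^*_{2n}(n)+1$, and $c_{2n}\le c_m$ gives the upper bound. ∎

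Cover's result now identifies $c_2=1/\sqrt{2\pi}$.

## III. Upper and Lower Bounds on $c_m$

### A. Explicit bounds

*Lower bound in Theorem 1(b).* We use a walk on the simplex that sticks to its faces, in the style of [12]. Start $p$ at the uniform pmf and let

$$dp=\lambda P_S\,dB,\qquad\lambda=\big(2(1-b)\big)^{-1/2}.$$

Here $S$ is the support of $p$, and $P_S$ is the orthogonal projection onto zero-sum vectors supported on $S$. Eliminate a letter when its coordinate reaches $0$. When $b=1-\epsilon$, stop and draw $J\sim p$.

Put $s=|S|$ and $G=1-\|p\|^2\le1-1/s$. Since $db=s\,du$, the process $\langle p,B\rangle+G/(2\lambda)$ has drift

$$\lambda(s-1)-\frac\lambda2(s-1)-\frac\lambda2sG=\frac\lambda2(s-1-sG)\ge0.$$

It starts at $(1-1/m)/\sqrt2$. Its final expectation exceeds the expected payoff by at most $\sqrt{\epsilon/2}$. Let $\epsilon\to0$.

*Upper bound in Theorem 1(b).* Let $H(p)=2\ln2-\sum_i(1+p_i)\ln(1+p_i)$. This vanishes at the vertices of the simplex and is at most $2\ln2-1$. For a constant $\lambda>0$, set

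$$\Psi(x)=\max_p\{\langle p,x\rangle+H(p)/\lambda\}\ge\max_ix_i.$$

The gradient of $\Psi$ is Lipschitz and equals the maximizer $p$. On the support $S$ of $p$ we have $w_i:=1+p_i=e^{\lambda(x_i-\nu)}$, with $\nu$ determined by $\sum_Sw_i=|S|+1$. Differentiating gives, almost everywhere,

$$\sum_i\partial_{ii}\Psi=\lambda\Big(\sum_Sw_i-\frac{\sum_Sw_i^2}{\sum_Sw_i}\Big)\le\lambda|S|.$$

Deleting coordinates cannot increase $\Psi$. By Itô's formula, applied after mollifying, $\Psi(X_{A(u)}(u))-\lambda b(u)/2$ is a supermartingale. Hence $c_m\le(2\ln2-1)/\lambda+\lambda/2$, and we optimize over $\lambda$.

*Strict monotonicity.* Run $m+1$ letters for time $u$ and eliminate the lowest. The other letters have expected mean $\mu_{m+1}\sqrt u/m$. By (4),

$$c_{m+1}\ge\mu_{m+1}\sqrt u/m+c_m\sqrt{1-(m+1)u},$$

which exceeds $c_m$ for small $u$.

*Remark 1:* The right side of (1) is asymptotic to $\mu_m\sqrt{n/m}$, and $\mu_m/\sqrt m$ is the payoff of the schedule $\sigma_i\equiv1/m$. For $m\ge3$ this schedule can be improved. At time $1/(2m)$, with positive probability, two letters are within $\epsilon$ of each other and all the rest trail by at least $1/\epsilon$. Eliminating the rest raises the conditional payoff by an amount tending to $\mu_2\big(1/2-1/\sqrt{2m}\big)>0$ as $\epsilon\to0$. So $c_m>\mu_m/\sqrt m$, and (1) fails for all large $n$.

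### B. A good schedule has no favorite

**Lemma 3:** There is an absolute $\kappa>0$ such that $R(p)\le\eta-\kappa\|p\|_\infty^4$.

*Proof:* Take a schedule with budget $1$ and $\mathsf P(J=1)=q=\|p\|_\infty$. Fix $u>0$, and extend the winner's run so that $\sigma\ge u$. Add $L$ fresh letters and run them until $u$. The best of them then replaces letter $1$ and follows its subsequent increments. All decisions are still made from the original paths.

The new budget is at most $1+(L+1)u$. The expected payoff increases by

$$q\mu_L\sqrt u-\mathsf E\big[B_1(u)\mathbb 1\{J=1\}\big]\ge q\sqrt u\,\Big(\mu_L-\sqrt{2\ln(1/q)}\Big),$$

where we used Jensen's inequality and $\mathsf E[e^{\lambda B_1(u)}\mid J=1]\le e^{\lambda^2u/2}/q$. Since $\mu_L\ge\sqrt{2\ln L}-O(1)$, the last factor is at least $1$ when $L=\lceil C/q^2\rceil$ with $C$ a large absolute constant. Therefore

$$R(p)+q\sqrt u\le\eta\sqrt{1+(L+1)u}\le\eta+(L+1)u/2.$$

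Take $\sqrt u=q/(L+1)$. ∎

### C. Pausing letters

To motivate the next lemma, suppose that letters could be paused individually. From an unlimited supply at $0$, one could then collect $m$ letters at height $\gamma$ using a budget of about $m\gamma^2$. This would yield $\max_\gamma\{\gamma+c_m\sqrt{1-m\gamma^2}\}=\sqrt{c_m^2+1/m}$. The shared clock forbids pausing, but we show that its effect can be imitated when there are many letters.

**Lemma 4:** Let $x\in\mathbb R^m$ satisfy $\|x\|_\infty\le\rho_m:=(\ln m)^3/m$, and let $x'=Dx$ with $D$ doubly stochastic. Then, uniformly in $x$ and $D$,

$$W(x,1)\le W(x',1)+\frac\eta2\big(\|x\|^2-\|x'\|^2\big)+\tilde O(m^{-26/25}).$$

The proof replaces the opening of a good schedule by one in which the letters act independently, so that they need not start together. Conditioning on a type to obtain near-independence is an idea from conditional limit theorems [13].

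We use the following form of Girsanov's theorem [14], [15]. If $\mathsf Q=\mathsf P(\cdot\mid E)$, there is a predictable $\beta$ such that $\tilde B=B-\int\beta\,du$ is a $\mathsf Q$-Brownian motion for the same filtration, and

$$\mathsf E_{\mathsf Q}\int\|\beta\|^2du\le2\ln\frac1{\mathsf P(E)}. \tag{7}$$

*Proof of Lemma 4:* We may assume that $m$ is large. Put $h=m^{-24/25}$, $U=h^2$ and $\epsilon=m^{-2/25}$. The permitted error is $\tilde O(\epsilon h)$.

*Step 1: Cutting the schedule.* Take a schedule for $(x,1)$ that is within $m^{-2}$ of optimal. Since $mU<1/2$, we may extend the winner's run so that $\sigma\ge U$. Let

$$Z=x+B(U),\qquad b=b(U)\le mU,\qquad p_i=\mathsf P(J=i\mid\mathcal F_U).$$

Let $s$ be the size of the support of $p$. Every letter in this support runs until $U$, so $s\le b/U$.

Define $\xi$ by $\mathsf E[B_J(\sigma)-B_J(U)\mid\mathcal F_U]=\sqrt{1-b}\,\xi$. Applying (5) to the increments after $U$ gives $\xi\le\eta$. Since $b/2\le1-\sqrt{1-b}\le b$,

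$$W(x,1)\le\mathsf E\Big[\langle p,Z\rangle+\xi-\frac{\eta b}2\Big]+mU\,\mathsf E[\eta-\xi]+m^{-2}. \tag{8}$$

The left side is at least $\eta-\tilde O(1/m)$, by (4) and Lemma 1. Also $\mathsf E\|Z\|_\infty=\tilde O(h)$. Thus (8) implies

$$\mathsf E[\eta-\xi]=\tilde O(h),\qquad\mathsf Eb=\tilde O(h),\qquad\mathsf Es=\tilde O(1/h). \tag{9}$$

In particular, the last two terms of (8) are $\tilde O(\epsilon h)$.

*Step 2: Types.* Round each $p_i$ up to a *label* $\ell_i$ in $\{0\}\cup\{m^{-2}(1+\epsilon)^j:j\ge0\}$. There are $g=\tilde O(1/\epsilon)$ possible labels, and $\|\ell-p\|_1\le2\epsilon$. Call $\ell^\downarrow$ the *type*. It takes at most $(m+1)^g$ values, and it determines $s$ and $\|\ell\|$.

Let $\pi=\mathsf E[p^\downarrow\mid\ell^\downarrow]$. This pmf has $s$ positive entries, and $\|\pi-\ell^\downarrow\|_1\le2\epsilon$. Condition on the type, relabel the letters by their rank in $p$, and rescale the continuation after $U$ to budget $1$. The resulting schedule has winner law $\pi$, so

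$$R(\pi)\ge\mathsf E[\xi\mid\ell^\downarrow]. \tag{10}$$

Lemma 3 and (9) now give $\mathsf E\pi_1^4=\tilde O(h)$. Since $\|\ell\|_1\le2$ and $\|\ell\|_\infty\le2\pi_1+m^{-2}$,

$$g\,\mathsf E\|\ell\|^2=\tilde O(h^{1/4}/\epsilon)=\tilde O(\epsilon^2). \tag{11}$$

For each type, let $\mathsf Q$ be the conditional law and $\tilde B$ the Brownian motion in (7). By Cauchy–Schwarz, (7) and (11),

$$\mathsf E\big|\langle\ell,B(U)-\tilde B(U)\rangle\big|\le\big(\mathsf E\|\ell\|^2\cdot2Ug\ln(m+1)\big)^{1/2}=\tilde O(\epsilon h).$$

Also $\mathsf E|\langle p-\ell,Z\rangle|=\tilde O(\epsilon h)$. Substituting these bounds and (10) into (8) yields

$$W(x,1)\le\mathsf E\Big[\mathsf E_{\mathsf Q}\Big(\langle\ell,x+\tilde B(U)\rangle-\frac{\eta b}2\Big)+R(\pi)\Big]+\tilde O(\epsilon h), \tag{12}$$

where the outer expectation is over the type.

*Step 3: A schedule from $x'$.* Draw a type at time $0$ from the distribution above. Put $\delta=\rho_m^2(\ln m)^2$ and $U'=U+\delta\le2U$. Given the type, each letter $i$ acts independently as follows.

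1. It runs until a Skorokhod stopping time $\tau_i$ that embeds the law $\sum_jD_{ij}\delta_{x_j}$, which has mean $x_i'$, without leaving $[-\rho_m,\rho_m]$. It is then at $x_{I_i}$, where $\mathsf P(I_i=j)=D_{ij}$.
2. For the next $U$ units of time, it follows the increments of coordinate $I_i$ of $\tilde B$ in its own private copy of the system under $\mathsf Q$. It is eliminated if that coordinate is eliminated before time $U$ of the copy. It receives the label of that coordinate, which we call $\ell_i'$.
3. If $\ell_i'>0$, it continues with fresh increments until $U'$. Otherwise it is eliminated by time $\tau_i+U$.

In addition, each letter is independently declared a *reserve* with probability $\min\{1,m^{2/3}/(m-s)\}$, read as $1$ if $s=m$. A reserve runs until $U'$ whatever its label.

Extend each path forever with fresh increments. The resulting paths $B_i'$ are independent Brownian motions for the product filtration, and all elimination times are stopping times.

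The event $\max_i\tau_i>\delta$ is negligible, because $\tau_i$ is at most the exit time of $[-\rho_m,\rho_m]$. The columns of $D$ sum to $1$, so the expected number of positive labels is $s$. Hence either all letters are reserves, or the number of letters that are positively labeled or reserves has mean $s+m^{2/3}$. By Hoeffding's inequality, the event that this number is below $s$ is negligible. On these two events, stop by time $U'$ and declare any last running letter the winner.

We have $\sum_i\mathsf E\tau_i=\|x\|^2-\|x'\|^2$. The budget $b'\le2mU$ spent by time $U'$ therefore satisfies

$$\begin{aligned}\mathsf Eb'&\le\|x\|^2-\|x'\|^2+\mathsf Eb+\delta\,\mathsf Es+m^{2/3}U'\\&\le\|x\|^2-\|x'\|^2+\mathsf Eb+\tilde O(\epsilon h),\end{aligned} \tag{13}$$

where we used (9). Let $Z'=x'+B'(U')$. The label $\ell'_i$ is known at time $\tau_i+U$. Optional stopping and the column sums of $D$ give

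$$\mathsf E\langle\ell',Z'\rangle=\mathsf E\,\mathsf E_{\mathsf Q}\langle\ell,x+\tilde B(U)\rangle+O(m^{-2}). \tag{14}$$

*Step 4: Rejoining the original schedule.* For a positive label $v$, let $n_v$ and $n_v'$ be its multiplicities in the type and in $\ell'$. Given the type, $n_v'$ is a sum of independent indicators with total mean $n_v$. Its variance is thus at most $n_v$.

Assign the $s$ positive entries of $\pi$ to distinct surviving letters. For each $v$, match $\min\{n_v,n_v'\}$ entries whose label in the type is $v$ to letters labeled $v$. Place the remaining entries arbitrarily. The resulting rearrangement $\pi'$ of $\pi$ satisfies

$$\|\pi'-\ell'\|_1\le2\epsilon+\sum_vv\,|n_v-n_v'|.$$

The last sum has second moment at most $g\,\mathsf E\sum_vv^2n_v=g\,\mathsf E\|\ell\|^2$, which is $\tilde O(\epsilon^2)$ by (11). Since $\mathsf E\|Z'\|_\infty^2=\tilde O(h^2)$, we get

$$\mathsf E|\langle\pi'-\ell',Z'\rangle|=\tilde O(\epsilon h).$$

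From time $U'$, use a nearly optimal schedule for $R(\pi')=R(\pi)$, scaled to budget $1-b'$. Because $0\le R\le\eta$ and $\sqrt{1-b'}\ge1-b'/2-b'^2$,

$$W(x',1)\ge\mathsf E\Big[\langle\ell',Z'\rangle+R(\pi)-\frac{\eta b'}2\Big]-\tilde O(\epsilon h).$$

Combining this with (12), (13) and (14) proves the lemma. ∎

### D. Proof of Theorem 1(c)

The potential of the FMG predictor with weight $\eta$ is

$$\Phi(z):=\max_p\Big\{\langle p,z\rangle-\frac{\|p\|^2}{2\eta}\Big\}=\nu+\frac\eta2\sum_i\big((z_i-\nu)^+\big)^2,$$

where $\nu$ solves $\eta\sum_i(z_i-\nu)^+=1$. Its gradient $\Pi(\eta z)$ is $\eta$-Lipschitz, and $\Phi(0)=-1/(2\eta j)$ in dimension $j$. Put

$$d_m:=c_m+\frac1{2\eta m}.$$

It suffices to show that $d_m=\eta+\tilde O(m^{-26/25})$, since squaring then gives (c).

**Corollary 1:** Let $m$ be large. Let $z$ be a vector with $\|z\|_\infty\le\rho_m$, let $A$ be a set of $m$ of its coordinates, and let $0\le b\le\rho_m$. Then

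$$W(z_A,1-b)\le d_m+\Phi(z)-\frac{\eta b}2+\tilde O(m^{-26/25}).$$

*Proof:* Let $x_i=\max\{z_i,\nu\}$ for $i\in A$. Then $x\ge z_A$ and $\|x\|_\infty\le\rho_m$. Apply Lemma 4 with all entries of $D$ equal to $1/m$. Up to the stated error,

$$\begin{aligned}W(x,1)&\le c_m+\bar x+\frac\eta2\sum_{i\in A}(x_i-\bar x)^2\\&=c_m+\nu+\frac\eta2\sum_{i\in A}(x_i-\nu)^2+(\bar x-\nu)-\frac{\eta m}2(\bar x-\nu)^2\\&\le d_m+\Phi(z).\end{aligned}$$

By (4) and Lemma 1, a near-maximizer $p$ in (3) for $(x,1-b)$ has $R(p)\ge c_m-O(\rho_m)=\eta-\tilde O(1/m)$. Using this $p$ with budget $1$ shows that $W(x,1-b)\le W(x,1)-\eta b/2+\tilde O(m^{-2})$. ∎

*Upper bound on $d_m-d_{2m}$.* Let $z$ have $m$ entries equal to $\gamma=1/(\eta m)$ and $m$ entries equal to $0$. Then $W(z,1)\ge\gamma+c_m$ and $\Phi(z)=\gamma-1/(2\eta m)$. Corollary 1 in dimension $2m$ gives

$$d_m\le d_{2m}+\tilde O(m^{-26/25}). \tag{15}$$

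*Upper bound on $d_{2m}-d_m$.* Let $j$ maximize $d_j$ over $m\le j\le2m$. Take a schedule for $j$ letters started at $0$ that is within $m^{-2}$ of optimal, and consider it at time $u=(\ln m)^2/m^2$. By (4) and (5),

$$c_j-m^{-2}\le\sqrt{2u\ln j}+c_j\big(1-\mathsf Eb(u)/2\big).$$

Since $|A(u)|\le1+b(u)/u$, it follows that $\mathsf E|A(u)|=O(m/\sqrt{\ln m})$. Thus $\mathsf P(|A(u)|>m)\le1/2$ for large $m$.

We always have $b(u)\le2(\ln m)^2/m$. Outside a negligible event, $\|X(u)\|_\infty\le(\ln m)^2/m$. If $|A(u)|<m$, enlarge this set to size $m$, which cannot decrease the right side of (5). Corollary 1 then yields

$$c_j\le\mathsf E\,d_{\max\{|A(u)|,m\}}+\mathsf E\Big[\Phi(X(u))-\frac{\eta b(u)}2\Big]+\tilde O(m^{-26/25}).$$

By the choice of $j$, the first expectation is at most $(d_m+d_j)/2$. Since $\nabla\Phi$ is $\eta$-Lipschitz, Itô's formula bounds the second by $\Phi(0)=-1/(2\eta j)$. Therefore

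$$d_{2m}\le d_j\le d_m+\tilde O(m^{-26/25}). \tag{16}$$

Sum (15) and (16) over $m,2m,4m,\dots$. Since $d_m\to\eta$, we obtain $d_m=\eta+\tilde O(m^{-26/25})$. This completes the proof of Theorem 1. ∎

### E. Proof of Theorem 2

**Proposition 3:** For fixed $K$, uniformly over $x\in\mathbb R^m$ with $\|x\|_\infty\le K/m$,

$$W(x,1)=\eta+\Phi(x)+\tilde O(m^{-26/25}).$$

*Proof:* The upper bound follows from Corollary 1 and the estimate of $d_m$.

For the lower bound, let $p=\Pi(\eta x)$ have support $S$, so that $x_i=\nu+p_i/\eta$ on $S$. We have $\|p\|_\infty\le(2K+1)/m$. Hence $l:=\lfloor1/\|p\|_\infty\rfloor$ is of order $m$, and $l\le|S|$. Put $\gamma=1/(\eta l)$.

Let $z\in\mathbb R^S$ have $l$ entries equal to $\nu+\gamma$ and the rest equal to $\nu$. The entries of $x_S$ lie in $[\nu,\nu+\gamma]$ and have the same sum as those of $z$. So $z$ majorizes $x_S$, that is, $x_S=Dz$ for a doubly stochastic $D$.

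We have $W(z,1)\ge\nu+\gamma+c_l$. By Lemma 4 in dimension $|S|$, up to the stated error,

$$W(x,1)\ge W(x_S,1)\ge\nu+\gamma+c_l-\frac\eta2\Big(l\gamma^2-\sum_{i\in S}(x_i-\nu)^2\Big)=d_l+\Phi(x).$$

Finally, $d_l=\eta+\tilde O(m^{-26/25})$. ∎

The convex function $W(\cdot,1)$ is differentiable. Indeed, running all letters for a short time $u$ shows that $\mathsf EW(x+B(u),1)\le W(x,1)+mu$. Two distinct subgradients at $x$ would make the left side exceed $W(x,1)$ by a positive multiple of $\sqrt u$.

Now let $\|x\|_\infty\le K/m$ and $\theta=m^{-1/50}$. Let $w$ have entries $\pm\theta/m$, with the signs of $\nabla W(x,1)-\nabla\Phi(x)$. By convexity, Proposition 3 with $K+1$ in place of $K$, and the Lipschitz bound on $\nabla\Phi$,

$$\langle\nabla W(x,1),w\rangle\le W(x+w,1)-W(x,1)\le\langle\nabla\Phi(x),w\rangle+\frac{\eta\theta^2}{2m}+\tilde O(m^{-26/25}).$$

It follows that

$$\|\nabla W(x,1)-\Pi(\eta x)\|_1=\tilde O(m^{-1/50}). \tag{17}$$

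It remains to return to the discrete game. Fix $m$. Neither predictor in Theorem 2 changes when a constant is added to all counts, so assume $\min k=0$. By compactness, it suffices to consider sequences with $k/\sqrt r\to x$, where $\|x\|_\infty\le K/m$.

By Proposition 2, the convex functions $z\mapsto V_{r-1}(\sqrt r\,z)/\sqrt r$ converge pointwise to $W(\cdot,1)$. Their subgradients at points tending to $x$ therefore converge to $\nabla W(x,1)$ [16, Theorem 24.5]. Hence

$$V_{r-1}(k+e_j)-V_{r-1}(k)\to\partial_jW(x,1)\quad\text{for every }j.$$

By (3), the limiting vector lies in the simplex. Proposition 1 thus gives $p_r^*(k)\to\nabla W(x,1)$, and (17) proves Theorem 2. ∎

## IV. Discussion

The squared minimax regret per round is asymptotically $c_\infty^2-1/m$, up to lower-order terms in $m$. By Theorem 1(b), an unlimited alphabet multiplies the binary regret by a factor between $1.77$ and $2.21$.

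The results also bear on the question, raised in [1], of how to choose a regularizer. By (3), the limiting value function is the follow-the-regularized-leader potential for the regularizer $-\sqrt r\,R(p)$, where $r$ is the number of remaining rounds. Proposition 3 shows that this potential agrees with the quadratic one, up to a constant, when many letters are nearly tied.

Two questions remain open. The first is the exact value of $c_\infty$, or even of $c_3$. The second is the true size of the error in Theorem 1(c), where we have not tried to optimize the exponent. In particular, we do not know whether $c_m^2+1/m$ is decreasing. If it is, then each $c_m$ yields an upper bound on $c_\infty$ as well as a lower bound, and Cover's constant alone would give $c_\infty<0.812$.
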